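# The Feature Selection Path without Jacobian Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $L_1$-constrained feature weighting in kernel ridge regression. Li and Sminchisescu (2010) proved that this non-convex problem has a unique regularization path, provided that the kernel matrix and a Jacobian have full rank everywhere. The first assumption fails at the origin for both kernels they consider, and the second was left unverified. We prove that a path with finitely many events exists without either assumption, for a class of kernels containing both examples. Our main result is that for the ARD-Gaussian kernel the path is unique for every nonzero response, every norm bound, and almost every normalized design with at least three examples. The proof uses Ax's functional transcendence theorem to separate the kernel matrix from the design. We also show that the path misses the global optimum on an open set of data.

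## 1 Introduction

A kernel method can select features by giving each one a weight inside the kernel. The standard example is the ARD-Gaussian kernel $k(x,z)=\exp(-\sum_i\beta_i(x_i-z_i)^2)$. Chapelle et al. (2002) learned such weights by gradient descent, and Varma and Babu (2009) combined them with $L_1$ regularization. The resulting problem is non-convex, so its stationary points matter. Ruan et al. (2021) studied their statistical properties.

For the LASSO, the solutions form a path that can be traced from zero (Osborne et al., 2000; Efron et al., 2004). Tibshirani (2013) showed that the solution is almost surely unique for a continuously distributed design, whatever the response and the number of features.

Li and Sminchisescu (2010) extended path following to kernel feature weighting. Their Theorem 2 gives a unique path of stationary points that leaves $\beta=0$ and continues until the $L_1$ multiplier vanishes. It assumes that the kernel matrix always has full rank, that it is bounded with decaying derivatives, that there is no initial tie, and that a Jacobian is everywhere non-degenerate. However, their two examples both have a kernel matrix of rank one at $\beta=0$, and the Jacobian condition was supported only by experiments.

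Later work on non-convex paths also assumes non-degeneracy (Bieker et al., 2020; Gebken et al., 2021). Classical results obtain it by perturbing the objective or the homotopy (Chow et al., 1978; Jongen et al., 1986). These do not cover the learning problem as posed. In particular, normalization fixes the feature scales, which are the natural parameters to perturb.

Is randomness in the data enough? For the ARD-Gaussian kernel we show that it is. Our results are as follows.

- **Existence (Theorem 1).** For both example kernels, a path exists whenever some feature has nonzero correlation with the response. Ties, duplicate features and singular kernel matrices are allowed.
- **Uniqueness for general kernels (Theorem 2).** With the data fixed, the path is unique for almost every weighting of the $L_1$ norm.
- **Uniqueness for the original problem (Theorem 3).** With the ARD-Gaussian kernel and the unweighted norm, the path is unique for every nonzero response and almost every normalized design.
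- **Global optimality (Theorem 4).** The path need not contain the global optimum at a regularization level that it passes. Li and Sminchisescu left this question open.

We keep their use of the classification of one-dimensional manifolds. Theorem 1 adapts a method from the analysis of the tracing procedure in game theory (Schanuel et al., 1991; Herings, 2000), and Theorem 2 is a probability-one homotopy argument in the style of Chow et al. (1978).

The main new argument is the proof of Theorem 3, which rests on the theorem of Ax (1971). Zilber (2002) and Kirby (2009) used that theorem to control intersections of excessive dimension. Améndola and Rodriguez (2026) and Okuno (2026), the latter building on work of Wang, used it to prove that Gaussian mixtures have finitely many modes. Gupta and Mukherjee (2026) proved generic non-degeneracy for a different problem, nonparametric maximum likelihood for mixtures.

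Sec. 2 treats general kernels, Sec. 3 proves the main result, Sec. 4 gives the counterexample, and Sec. 5 concludes.

## 2 The Regularization Path

There are $n$ examples and $d$ features. The vector $x_i\in\mathbb R^n$ holds the values of *feature* $i$, and $X=(x_1,\dots,x_d)$ is the design. The data are normalized: $\mathbf 1^Tx_i=0$, $\|x_i\|=1$, $\mathbf 1^Ty=0$ and $y\ne0$. We write $H=I-\frac1n\mathbf 1\mathbf 1^T$ and $\partial_i=\partial/\partial\beta_i$.

### 2.1 Feature Weighting with Singular Kernel Matrices

Fix $C>0$ and $w\in\mathbb R^d_{>0}$, and put $|\beta|=w^T\beta$. The problem is

$$\min_{\alpha,\alpha_0,\ \beta\ge0}\|y-K(\beta)\alpha-\alpha_0\mathbf 1\|^2\quad\text{s.t.}\quad\alpha^TK(\beta)\alpha\le C,\quad|\beta|\le D.\tag{1}$$

The original formulation has $w=\mathbf 1$. We take $\beta\ge0$, as ARD kernels require, and return to signed weights at the end of Sec. 2.3.

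The matrix $K(\beta)$ is positive semi-definite for $\beta\ge 0$ and is $C^1$ on a neighborhood of this orthant. In place of full rank, we assume that for some positive non-decreasing function $c$,

$$\sum_i\beta_i\,\partial_iK(\beta)\preceq c(|\beta|)\,K(\beta).\tag{2}$$

By compactness, (2) holds whenever $K$ has full rank everywhere. It also covers the two singular examples.

**Lemma 1** *For every design, (2) holds for the ARD-Gaussian kernel with $c=c_0nd$, where $c_0$ is an absolute constant. It holds with $c=s$ for the ARD-polynomial kernel $\big(1+\sum_i\beta_ix_iz_i/(1+\sum_i\beta_i)\big)^s$ of degree $s\geq1$.*

**Proof:** Erdélyi (2006) proved that $\|F'\|_{L_2(\mathbb R)}^2\le c_1n\|F\|_{L_2(\mathbb R)}^2$ for every $F(\tau)=\sum_{a=1}^n\alpha_ae^{-(\tau-\nu_a)^2}$, with $c_1$ absolute. Let $K_i(t)$ be the Gaussian kernel matrix of feature $i$ alone, and let $\phi(t)=\alpha^TK_i(t)\alpha$. With $\nu_a=\sqrt{2t}\,x_{ia}$, integration gives

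$$\|F\|^2=\sqrt{\pi/2}\;\phi(t),\qquad\|F'\|^2=\sqrt{\pi/2}\;\big(\phi(t)+2t\phi'(t)\big).$$

Hence $tK_i'(t)\preceq c_0nK_i(t)$. Since $K$ is the entrywise product of the $K_i(\beta_i)$, the Schur product theorem gives $\beta_i\partial_iK\preceq c_0nK$. Now sum over $i$.

The polynomial kernel matrix is $\sum_{j\le s}\binom sj(1+\|\beta\|_1)^{-j}(\sum_i\beta_ix_ix_i^T)^{\circ j}$, where $\circ$ denotes entrywise operations. Each term is positive semi-definite, and $\sum_i\beta_i\partial_i$ multiplies term $j$ by $j/(1+\|\beta\|_1)\le s$. $\square$

The coefficients $\alpha$ can blow up near a singular matrix, so we work with the residual. For fixed $\beta$, let $r(\beta)$ be the optimal residual in (1), and set

$$L=\|r\|^2,\qquad\lambda=\sqrt{r^TKr/C},\qquad v_i=r^T(\partial_iK)r,\qquad\mu=\max_i v_i/w_i.$$

**Lemma 2** *These functions are continuous, and $C\lambda\le\|y\|^2/4$. If $\lambda>0$, then $\alpha=r/\lambda$ satisfies*

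$$(HK+\lambda I)\alpha=y,\qquad\alpha^TK\alpha=C.\tag{3}$$

*Conversely, every solution of (3) with $\lambda>0$ gives the optimal residual $\lambda\alpha$. At such a solution, (3) has an invertible Jacobian in $(\alpha,\lambda)$, and $\partial_iL=-v_i/\lambda$.*

**Proof:** The vector $y-r$ is the projection of $y$ onto $\{HK^{1/2}z:\|z\|^2\le C\}$. This compact convex set varies continuously with $K$, so $r$ does too. Among points of the set, the projection is characterized by

$$r^T(y-r)=\sqrt{Cr^TKr}=C\lambda .$$

The left side is at most $\|y\|^2/4$. If $\lambda>0$, the unique point of the set maximizing the inner product with $r$ is $HKr/\lambda$, which gives (3). Conversely, (3) implies $\mathbf 1^T\alpha=0$, and $r=\lambda\alpha$ satisfies the characterization.

Put $G=HKH$. The block $HK+\lambda I$ of the Jacobian is invertible, and its Schur complement is $-2\alpha^TG(G+\lambda I)^{-1}\alpha<0$.

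Finally, $L=2r^Ty-\|r\|^2-2\sqrt{Cr^TKr}$. By (3), this expression is stationary in $r\in\mathbf 1^\perp$. Differentiating it in $\beta_i$ gives $-v_i/\lambda$. $\square$

By the implicit function theorem, $r$ is locally an analytic function of the entries of $K$ wherever $\lambda>0$. Define

$$\Gamma^*=\{\beta\ge0:\ \beta_i(v_i-w_i\mu)=0\text{ for all }i\},\qquad\Gamma=\Gamma^*\cap\{\mu>0\}.$$

The set $\Gamma^*$ is closed. Throughout Sec. 2 we assume $\mu(0)>0$, so that $0\in\Gamma$. For the kernels of Lemma 1, $v_i(0)$ equals $2(x_i^Ty)^2$ and $s(x_i^Ty)^2$ respectively, so this just means $X^Ty\ne0$.

A *regularization path* is a continuous injective map $[0,1)\to\Gamma$ that starts at $0$ and eventually stays outside each compact subset of $\Gamma$. Paths that differ by reparametrization are identified. The next lemma shows that this definition has the intended meaning.

**Lemma 3** *Every $\beta\in\Gamma\setminus\{0\}$ has $\lambda>0$. It is a KKT point of (1) for $D=|\beta|$, with $L_1$ multiplier $\eta=\mu/\lambda=\max_i(-\partial_iL/w_i)$. Moreover,*

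$$\eta\le\frac{c(D)\|y\|^2}{4D},\qquad\eta^2\le\frac{c(D)\,C\mu}{D}.\tag{4}$$

*If $c(D)=o(D)$, then $\eta\to0$ along every regularization path.*

**Proof:** By (2), $0<\mu D=\sum_i\beta_iv_i\le c(D)C\lambda^2$. Together with Lemma 2, this gives all but the last claim.

Choose $\delta>0$ with $\mu>0$ on $\{|\beta|\le\delta\}$. The part of $\Gamma$ in this set is compact. On the rest of $\Gamma$, the inequality $\eta\ge\epsilon$ bounds $D$ above by the first estimate in (4), and then bounds $\mu$ away from zero by the second. All these points lie in a compact subset of $\Gamma$, which the path eventually leaves. $\square$

### 2.2 Proof of existence

Call a kernel *definable* if $\beta\mapsto K(\beta)$ is definable in an o-minimal expansion of the real field. This includes all kernels built from arithmetic operations, exponentials and logarithms (Wilkie, 1996).

We use the following standard facts (van den Dries, 1998). Definable sets can be triangulated, and their connected components are definable and definably path connected. A definable function of one variable is $C^1$ and monotone on each of finitely many intervals, outside a finite set.

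**Theorem 1** *The connected component $\Gamma_0$ of $0$ in $\Gamma$ is not compact. If the kernel is definable, there is a regularization path made of finitely many $C^1$ pieces, each with a constant active set. It either converges to a point with $\mu=0$ or has $|\beta|\to\infty$. In both cases $\eta\to0$.*

**Proof:** Let $\Sigma=\{b\ge0:|b|=1\}$, and let $\Pi$ be the Euclidean projection onto $\Sigma$. For $D_1>0$, consider the continuous map

$$[0,D_1]\times\Sigma\to\Sigma,\qquad(D,b)\mapsto\Pi\big(b+v(Db)\big).$$

Browder's theorem (1960) states that the fixed points $(D,b)$ of such a family contain a compact connected set meeting both $D=0$ and $D=D_1$. At a fixed point, $b$ maximizes $v(Db)^Tb'$ over $b'\in\Sigma$, so $Db\in\Gamma^*$. Thus $\Gamma^*$ contains a compact connected set $\Lambda$ joining $0$ to $\{|\beta|=D_1\}$.

If $\mu>0$ on $\Lambda$ for every $D_1$, then $\Gamma_0$ is unbounded. Otherwise, some $\Lambda\cap\{\mu>0\}$ is a proper open subset of $\Lambda$. By the boundary bumping theorem (Nadler, 1992, Ch. V), the closure of each of its components meets its boundary, where $\mu=0$. Then $\Gamma_0$ is not closed. This proves the first claim.

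For a definable kernel, $r$, $v$ and $\Gamma_0$ are definable. Embed the orthant in a compact simplex by $\beta\mapsto\beta/(1+|\beta|)$. The image of $\Gamma_0$ has a limit point outside itself, and adding that point leaves it connected and definable. Join $0$ to this point by a definable curve. The image of the curve is a finite graph, so it contains a simple arc with the same endpoints.

Since $\Gamma_0$ is closed in $\Gamma$, the final endpoint is at infinity or has $\mu=0$. Deleting it gives a regularization path. Definability gives the finite decomposition into pieces.

If the endpoint is finite, it is nonzero, and $\eta\to0$ by the second estimate in (4). Otherwise, parametrize the tail of the path by $D=|\beta|$. There $dL/dD=-\eta$. As $L$ is bounded, $\eta$ is integrable. It is also positive and eventually monotone, so it tends to zero. $\square$

### 2.3 Proof of uniqueness for generic weights

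For $\emptyset\ne S\subseteq T\subseteq\{1,\dots,d\}$, let

$$F_{S,T}(\beta_S,\theta)=\big(v_i(\beta)-w_i\theta\big)_{i\in T}.$$

Its domain consists of $\theta>0$ and those $\beta$ with support exactly $S$ and $\lambda(\beta)>0$. We call the problem *regular* if

1. $\mu(0)>0$ and the maximum defining it is attained at exactly one index, and
2. every $F_{S,T}$ has a surjective derivative at each of its zeros.

Condition 2 is the Jacobian condition needed for path following. It gives a one-dimensional null space between events and an invertible Newton system at events.

**Lemma 4** *If $K$ is $C^2$ and the problem is regular, then $\Gamma$ is a piecewise $C^1$ one-dimensional manifold whose only boundary point is $0$. Events are isolated, and each adds or removes one feature. There is exactly one regularization path.*

**Proof:** By condition 1, $\Gamma$ coincides with a coordinate half-axis near $0$.

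Let $\beta\in\Gamma\setminus\{0\}$ have support $S$, and let $T=\{i:v_i=w_i\mu\}$. Condition 2 forces $|T|\le|S|+1$. At nearby points of $\Gamma$, both the support and the set of tied indices lie between $S$ and $T$. If $T=S$, then $\Gamma$ is locally the curve $F_{S,S}=0$, on which $\theta$ is a $C^1$ function of $\beta$.

If $T=S\cup\{j\}$, the derivative of $F_{S,T}$ is invertible. Hence the functions $a_i=v_i-w_i\theta$ for $i\in T$, together with $\beta_j$, are local coordinates on the space of $(\beta_T,\theta)$. In these coordinates $\Gamma$ is

$$a_S=0,\qquad a_j\le0,\qquad\beta_j\ge0,\qquad a_j\beta_j=0.$$

This is a pair of half-lines joined at a point, with supports $S$ and $T$.

A connected one-dimensional manifold with exactly one boundary point is homeomorphic to $[0,1)$. So $\Gamma_0$, which is closed in $\Gamma$, is a regularization path. Every regularization path must traverse all of it monotonically. $\square$

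**Theorem 2** *Let $K$ be $C^3$, and fix the data and $C$. For almost every $w\in\mathbb R^d_{>0}$ the problem is regular, so the regularization path exists and is unique.*

**Proof:** Condition 1 fails only on finitely many hyperplanes. Condition 2 holds when $w_T$ is a regular value of $(\beta_S,\theta)\mapsto v_T(\beta)/\theta$. This map is $C^2$ and does not depend on $w$. The dimension of its domain exceeds that of its target by at most one, so Sard's theorem applies. $\square$

For signed weights, apply these results to $K(\beta^+-\beta^-)$, giving both copies of feature $i$ the weight $w_i$. Condition (2) is preserved. The two copies have opposite values of $v_i$, so they are never both tied when $\mu>0$. The proofs therefore go through, with $\eta=\max_i|\partial_iL|/w_i$.

## 3 Uniqueness for Normalized Data

Theorem 2 says nothing about the particular choice $w=\mathbf 1$. We now settle that case for the ARD-Gaussian kernel. Fix $n\ge3$, $y$ and $C$. Let $\mathbb S$ be the unit sphere of $\mathbf 1^\perp$, so that normalized designs form the manifold $\mathcal X=\mathbb S^d$.

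The difficulty is that moving a feature also moves the kernel matrix, and the two effects might cancel. We first treat the kernel matrix as an independent variable. We then use transcendence to return to the true matrix.

Put $m=n(n-1)/2$ and $\Delta(x)=((x_a-x_b)^2)_{a<b}\in\mathbb R^m$. Identify a symmetric matrix with unit diagonal with its vector $\kappa$ of off-diagonal entries. The true kernel matrix is

$$\kappa(\beta)=\exp\Big(-\sum_i\beta_i\Delta(x_i)\Big),$$

where $\exp$ and $\log$ act entrywise. Fix $\emptyset\neq S\subseteq T$, and write

$$p=|S|,\qquad q=|T|,\qquad E_X=\operatorname{span}\{\Delta(x_i):i\in S\}.$$

For each fixed subspace $U\subseteq\mathbb R^m$, almost every $X$ satisfies

$$\dim(U+E_X)=\min(m,\ \dim U+p).\tag{5}$$

Indeed, a nonzero linear functional of $\Delta(x)$ is a nonzero quadratic form on $\mathbf 1^\perp$. Its zero set in the connected analytic manifold $\mathbb S$ is null. Adding the features one at a time and using Fubini's theorem gives (5).

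We use standard dimension theory for semialgebraic sets (Bochnak et al., 1998). A negative bound on a dimension means that the set is empty.

### 3.1 A Free Kernel Matrix

Let $\mathcal O$ be the open semialgebraic set of positive definite $\kappa\in\mathbb R^m_{>0}$ with $\lambda>0$. On $\mathcal O$, the residual $r(\kappa)$ is analytic and semialgebraic, and it does not involve $X$. Define symmetric matrices $M(\kappa)$ and $R(\kappa,\theta)$ by

$$M_{ab}=2r_ar_b\kappa_{ab}\ \ (a\ne b),\qquad M\mathbf 1=0,\qquad R=M-\theta H.$$

Then $x^TMx=-\sum_{a,b}r_ar_b\kappa_{ab}(x_a-x_b)^2$. On $P=\mathcal O\times(0,\infty)$, set $g_X(\kappa,\theta)=(x_i^TRx_i)_{i\in T}$. Because the features are normalized,

$$F_{S,T}(\beta_S,\theta)=g_X(\kappa(\beta),\theta).\tag{6}$$

**Lemma 5** *The matrix $R$ never vanishes on $P$. If $n\ge4$, the subset of $P$ where $R$ has rank one has dimension at most $m-1$.*

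**Proof:** Among any three indices there are two, $a\ne b$, with $r_ar_b\ge0$. For these,

$$R_{ab}=2r_ar_b\kappa_{ab}+\theta/n>0.\tag{7}$$

So $R\ne0$.

Let $n\ge4$ and suppose $R$ has rank one. Then $r$ has no zero entry. For if $r_a=0$, row $a$ of $M$ vanishes, so $R_{aa}<0$ and $R_{ab}=\theta/n$ for $b\ne a$. Rank one then gives $R_{bb'}=(\theta/n)^2/R_{aa}<0$ for all $b,b'\ne a$. This contradicts (7), applied to three indices other than $a$.

Also, $\theta$ is an eigenvalue of $M$ on $\mathbf 1^\perp$, and $M$ has at most two distinct eigenvalues there. The rank-one set therefore projects finite-to-one to $\mathcal O$. It suffices to show that this projection has empty interior.

Suppose $\kappa$ is an interior point. Put

$$W=(e_1-e_2)(e_3-e_4)^T+(e_3-e_4)(e_1-e_2)^T,\qquad\kappa_{ab}(t)=\kappa_{ab}+\frac{tW_{ab}}{2r_ar_b}.$$

Since $W$ has zero diagonal and zero row sums, this perturbation leaves $Kr$ unchanged. So (3) still holds with the same $(\alpha,\lambda)$. Hence $r$ is unchanged and $M(\kappa(t))=M+tW$.

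For small $t$, this matrix has at most two distinct eigenvalues on $\mathbf 1^\perp$. Thus $H$, $M+tW$ and $(M+tW)^2$ are linearly dependent. Dependence is a polynomial condition, so it holds for all $t$. Rescaling and letting $t\to\infty$ shows that $H,W,W^2$ are dependent. But $W$ has the three eigenvalues $2,-2,0$ on $\mathbf 1^\perp$, a contradiction. $\square$

Use the coordinates $u=\log\kappa$ on $\mathcal O$. Let $Y$ be the set of $(X,\kappa)$ such that, for some $\theta>0$, we have $g_X(\kappa,\theta)=0$ and the derivative of $g_X$ restricted to $E_X\times\mathbb R$ is not surjective. Since $\partial/\partial u_{ab}=\kappa_{ab}\,\partial/\partial\kappa_{ab}$, the set $Y$ is semialgebraic in $(X,\kappa)$. Write $Y_X$ for its fiber over $X$.

**Lemma 6** *For almost every $X$, the set $\log Y_X+E_X$ is null in $\mathbb R^m$.*

**Proof:** Let $Z$ be the closed subset of $\mathcal X\times P$ where $Rx_i=0$ for at least two indices $i\in T$. We treat the zeros of $g$ outside and inside $Z$ separately.

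*Outside $Z$.* At a zero of $g$, the vector $Rx_i$ is tangent to $\mathbb S$ at $x_i$. Moving $x_i$ in this direction changes only component $i$ of $g$, at rate $2\|Rx_i\|^2$. This gives all but at most one of the coordinate directions. Since $\partial g/\partial\theta=-(1,\dots,1)$, the joint derivative in $(X,u,\theta)$ is surjective.

By parametric transversality (Hirsch, 1994), for almost every $X$ the map $g_X$ is a submersion at its zeros outside $Z$. These zeros form a manifold $N_X$. The derivative of $g_X$ is surjective on $E_X\times\mathbb R$ exactly when this space and the tangent space of $N_X$ together span $\mathbb R^{m+1}$. Equivalently, the map $N_X\to\mathbb R^m/E_X$ sending $(u,\theta)$ to $u+E_X$ is a submersion. By Sard's theorem, the points where this fails contribute a null set to $\log Y_X+E_X$.

*Inside $Z$.* Fix $(\kappa,\theta)$, and let $k\ge1$ be the rank of $R$. In $\mathbb S$, the condition $Rx=0$ has codimension at least $k$, and $x^TRx=0$ has codimension at least one. So the corresponding fiber of $Z\cap\{g=0\}$ has codimension at least $q-2+2k$ in $\mathcal X$. There are three cases.

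- The part with $k\ge2$ has dimension at most $\dim\mathcal X+(m+1)-(q+2)$.
- If $n\ge4$, the part with $k=1$ has dimension at most $\dim\mathcal X+(m-1)-q$, by Lemma 5.
- If $n=3$ and $k=1$, then $\ker R\cap\mathbf 1^\perp$ is a line. Two features then agree up to sign, which happens only for a null set of designs.

Consequently, for almost every $X$, the fiber of $Z\cap\{g=0\}$ over $X$ has dimension at most $m-q-1\le m-p-1$. Its contribution to $\log Y_X+E_X$ is a finite union of smooth images of manifolds of dimension less than $m$, and so is null. $\square$

### 3.2 Returning to the True Kernel Matrix

Lemma 6 says that almost every translate of $E_X$ avoids $\log Y_X$. We need this for the true kernel matrices, whose logarithms lie in $E_X$ itself.

We use the following case of Ax (1971, Theorem 3). Let $u_1,\dots,u_\ell$ be real analytic functions on a connected open set, linearly independent over $\mathbb Q$ modulo constants, and let $s$ be the generic rank of their Jacobian. Then

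$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_\ell,e^{u_1},\dots,e^{u_\ell})\ge\ell+s.$$

The next lemma restates this geometrically. A subspace is *rational* if it has a basis of rational vectors.

**Lemma 7** *Let $V\subseteq\mathbb R^h$ be open and connected, and let $(\xi,u):V\to\mathbb R^k\times\mathbb R^m$ be an analytic immersion. Let $U$ be the smallest rational subspace containing all differences $u(t)-u(t')$. Then every semialgebraic set containing the image of $(\xi,u,e^u)$ has dimension at least $h+\dim U$.*

**Proof:** Modulo constants, the coordinates of $u$ span a $\mathbb Q$-vector space of dimension $\ell=\dim U$. Apply Ax's theorem to $\ell$ coordinates that form a basis. It gives $\operatorname{trdeg}\mathbb R(u,e^u)\ge\ell+s$, where $s$ is the generic rank of $du$.

Near a point of rank $s$, some $h-s$ coordinates of $\xi$ are local coordinates on the level sets of $u$. Elements of $\mathbb R[u,e^u]$ are constant on these level sets. In any polynomial relation among those coordinates over $\mathbb R[u,e^u]$, every coefficient must therefore vanish near the point, and hence identically.

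It follows that $\operatorname{trdeg}\mathbb R(\xi,u,e^u)\ge\ell+h$. This degree is the dimension of the Zariski closure of the image. A semialgebraic set has the same dimension as its Zariski closure, which finishes the proof. $\square$

**Lemma 8** *Let $Y\subseteq\mathcal X\times\mathbb R^m_{>0}$ be any semialgebraic set such that $\log Y_X+E_X$ is null for almost every $X$. Then for almost every $X$, no $\beta\geq0$ with support $S$ has $\kappa(\beta)\in Y_X$.*

**Proof:** If $p\ge m$, then $E_X=\mathbb R^m$ almost everywhere by (5), so $Y_X$ is almost always empty. Assume $p<m$. There are countably many rational subspaces, so almost every $X$ satisfies

$$\dim E_X=p,\qquad\dim(U\cap E_X)=\max(0,\ \dim U+p-m)\quad\text{for all rational }U.\tag{8}$$

*Step 1: for almost every $X$, $\dim Y_X\le m-p-1$.* Fix $X$ satisfying (8), with $\log Y_X+E_X$ null. If the bound fails, $Y_X$ contains a semialgebraic analytic manifold $Y'$ of dimension $m-p$.

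The map $Y'\to\mathbb R^m/E_X$ induced by $\log$ has null image, so its rank is everywhere less than $m-p$. Near a point of maximal rank, one of its fibers contains a regular analytic curve. Write this curve as $e^{u(t)}$, so that $u(t)-u(0)\in E_X$.

Let $U$ be the rational subspace of Lemma 7 for this curve, and let $\ell=\dim U$. The space $U\cap E_X$ is nonzero, so by (8) it has dimension $\ell+p-m$. The curve $(u,e^u)$ thus lies in the semialgebraic set

$$\big(u(0)+U\cap E_X\big)\times Y',$$

which has dimension $\ell$. Lemma 7 requires dimension at least $\ell+1$, a contradiction.

*Step 2: letting the design vary.* The set $\{(X,\beta_S):\beta_S>0,\ \kappa(\beta)\in Y_X\}$ is semianalytic, so it is a countable union of analytic manifolds (Bierstone & Milman, 1988). Suppose its projection to $\mathcal X$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. Hence there is an analytic map $X\mapsto\beta_S(X)>0$ on a small ball $V\subseteq\mathcal X$ such that

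$$u(X)=-\sum_{i\in S}\beta_i(X)\Delta(x_i)\in E_X\setminus\{0\},\qquad e^{u(X)}\in Y_X.$$

Let $U$ be the rational subspace of Lemma 7 for this map, let $\ell=\dim U$, and let $u_0$ be one value of $u$. By analyticity, shrinking $V$ does not change $U$.

Suppose $\ell+p<m$. Apply (5) to the fixed subspace $U+\mathbb Ru_0$, of dimension at most $\ell+1$. For almost every $X$, it meets $E_X$ only in zero. This is impossible, since the intersection contains $u(X)$.

So $\ell+p\ge m$. The conditions $\dim(U\cap E_X)=\ell+p-m$ and $\dim Y_X\le m-p-1$ fail only on a null semialgebraic set. Such a set is nowhere dense, so we may shrink $V$ until both hold throughout. The image of $(X,u,e^u)$ then lies in the semialgebraic set

$$\{(X,u,\kappa):\ X\in V,\ \ u\in(u_0+U)\cap E_X,\ \ \kappa\in Y_X\}.$$

Its dimension is at most

$$\dim V+(\ell+p-m)+(m-p-1)=\dim V+\ell-1.$$

This contradicts Lemma 7 with $\xi=X$. $\square$

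### 3.3 The Main Theorem

**Theorem 3** *Consider (1) with the ARD-Gaussian kernel and $w=\mathbf 1$. Let $n\ge3$, $d\ge1$ and $C>0$, and let $y$ be any nonzero centered response. For almost every normalized design:*

*(a) The problem is regular, and there is exactly one regularization path.*

*(b) The path has finitely many events, each adding or removing one feature.*

*(c) The path either converges or has $\|\beta\|_1\to\infty$, and $\eta\to0$ in both cases. At each of its nonzero points, $\eta\le c_0nd\|y\|^2/(4\|\beta\|_1)$.*

**Proof:** For almost every $X$, the numbers $v_i(0)=2(x_i^Ty)^2$ are positive and distinct. This is condition 1 of regularity.

Also, for almost every $X$, each feature takes $n$ distinct values. Then $K(\beta)$ is positive definite for all $\beta\ne0$. By (6), a zero of $F_{S,T}$ with non-surjective derivative gives a $\beta$ with support $S$ and $\kappa(\beta)\in Y_X$. Lemmas 6 and 8 exclude this for almost every $X$. There are finitely many pairs $(S,T)$, so condition 2 holds.

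Lemma 4 now gives uniqueness and the nature of the events. The unique path is the one in Theorem 1, which gives finiteness and the limiting behavior. The bound on $\eta$ follows from Lemmas 1 and 3. $\square$

In particular, the conclusion holds with probability one if the raw inputs have a joint density given the responses and are then normalized. The responses may be class labels, and $d$ may be much larger than $n$.

Some designs must be excluded. If $d=2$, $x_1=\pm x_2$ and $x_1^Ty\ne0$, then the kernel depends only on $\beta_1+\beta_2$, and every ray in the quadrant carries a path. For $n=2$, all normalized features agree up to sign, so the assumption $n\ge3$ is also necessary.

Regularity yields a bound on the number of events that is polynomial in $d$ for fixed $n$.

**Corollary 1** *In Theorem 3, for almost every design, at most $m-1$ features are active at once, and there are at most $2^{O(n^4)}d^{\,m-1}$ events.*

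**Proof:** Since $R\mathbf 1=0$, we have $x^TRx=-\sum_{a<b}R_{ab}\Delta(x)_{ab}$. By (7), the vectors $\Delta(x_i)$ of tied features lie in a hyperplane through zero. By (5), there are at most $m-1$ of them. So at most $md^{m-1}$ pairs $(S,T)$ can occur at events.

An event solves (3) together with $\alpha^T(\partial_iK)\alpha=\tau$ for $i\in T$, where $\tau=\mu/\lambda^2$. This is a square system in the $k=n+p+2\le n+m$ unknowns $(\alpha,\lambda,\tau,\beta_S)$. The solution is non-degenerate by Lemma 2 and regularity. The equations are polynomials of degree at most three in the unknowns and in $m$ exponentials of linear forms. By Khovanskii (1991), such a system has at most $2^{m(m-1)/2}3^k(3k+1)^m$ non-degenerate real solutions. $\square$

## 4 A Synthetic Counterexample

A unique path need not find the global optimum, even at a level of regularization that it passes. Our example uses the known first-order blindness of the Gaussian kernel to nonlinear signals (see Ruan et al., 2021), arranged so that the entire path is stable under perturbation.

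**Theorem 4** *Take the ARD-Gaussian kernel, $w=\mathbf 1$, $n=16$ and $d=3$. For every $\epsilon>0$ there are $C,D>0$ and a nonempty open set of normalized data $(X,y)$ with the following property. The regularization path is unique and extends beyond $\|\beta\|_1=D$, but every point $\beta$ on it satisfies*

$$\|y\|^2-L(\beta)<\epsilon\Big(\|y\|^2-\min_{\beta'\geq0,\ \|\beta'\|_1\le D}L(\beta')\Big).$$

**Proof:** Index the examples by $(s,\sigma,\tau)\in\{-2,-1,1,2\}\times\{\pm1\}^2$. Put

$$x_1=s/\sqrt{40},\qquad x_2=\sigma/4,\qquad x_3=\tau/4,\qquad y=y_0+A\zeta,$$

where $y_0=\operatorname{sign}(s)$, $\zeta=\sigma\tau$, and $A>0$ will be chosen last.

On the axis $\beta=te_1$, the ranges of $K$ and $\partial_1K$ consist of functions of $s$, and $\zeta$ is orthogonal to all such functions. Hence $r=r_0+A\zeta$, where $r_0$ is a function of $s$. Neither $r_0$ nor $v_1$ depends on $A$, and $\|y\|^2-L(te_1)\le\|y_0\|^2=16$. Moreover $\|y_0-r_0\|\le4\sqrt C$, so $r_0\ne0$ when $C<1$.

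For $j=2,3$, the vector $r\circ x_j$ is orthogonal to functions of $s$. Therefore

$$v_j=2(r\circ x_j)^TK(r\circ x_j)-2(r\circ x_j\circ x_j)^TKr=-\tfrac18\,r_0^TKr_0.$$

This is negative for $t>0$ and zero at $t=0$, whereas $v_1(0)>0$.

The closest distinct values of $s$ have equal signs. Thus $y_0^T\partial_1K(t_1e_1)y_0<0$ for a sufficiently large $t_1$. Choose $C<1$ so small that $v_1(t_1e_1)<0$, and then choose $D\in(0,t_1)$ with $v_1>0$ on $[0,D]$. Along the axis we have

$$v_1>0\text{ on }[0,D],\qquad v_1<0\text{ at }t_1,\qquad\max(v_2,v_3)<\max(v_1,0)\text{ on }[0,t_1].\tag{9}$$

Let $t_0\in(D,t_1)$ be the first zero of $v_1$. By (9), the segment $\{te_1:0\le t<t_0\}$ is both open and closed in $\Gamma$. It is therefore the unique path.

At $\beta'=(0,D/2,D/2)$, the vector $\zeta$ is an eigenvector of $K$ with eigenvalue $\nu=4(1-e^{-D/8})^2$. The fit $\sqrt{C\nu}\,\zeta/4$ is feasible, and it gives

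$$\|y\|^2-L(\beta')\ge8A\sqrt{C\nu}-C\nu.$$

Choose $A$ so that the right side exceeds $16/\epsilon$. The claimed inequality then holds for all $t\in[0,t_1]$. Both it and (9) are strict inequalities between continuous functions on compact sets, so they persist on a neighborhood of $(X,y)$. $\square$

## 5 Conclusion

For the ARD-Gaussian and ARD-polynomial kernels, the feature selection path exists without rank or Jacobian assumptions. For the Gaussian kernel, it is unique on almost every normalized design, which explains why Li and Sminchisescu observed no degeneracy in their experiments. Generic data do not, however, guarantee global optimality.

Our proofs use the squared loss. Theorem 3 also uses the exponential form of the Gaussian kernel. For the polynomial kernel we obtain uniqueness only with generic weights $w$, and the case $w=\mathbf 1$ remains open.
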